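# A Non-Convex Optimization Approach to Quadratic Maximization over Smooth Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

The non-convex relaxation of correlation clustering is cheap to optimize locally, but its local maxima can be poor. We show that smoothness of the feasible set prevents this, for every quadratic objective. Consider a quadratic form with positive maximum over the unit ball of a norm on $\mathbb R^n$ with 2-smoothness constant $S$. Every local maximum is within a factor $S$ of the optimum. The ratio $(1+\varepsilon)S$ is attained in polynomial time from norm evaluations alone. For fixed $\varepsilon$, it is also attained with a number of convex minimizations and Hessian evaluations that is polylogarithmic in $n$ and the aspect ratio of the ball. For fixed $S$ and $\varepsilon$, the ratio $(1-\varepsilon)S$ requires exponentially many such oracle calls in the worst case.

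The same method solves semidefinite programs with packing constraints and an indefinite objective, to any fixed relative error. It uses a number of regression problems that is polylogarithmic in the size and conditioning of the input. For correlation clustering, it gives an $O(\log n)$-approximation of agreements minus disagreements in nearly linear time.

## Introduction

Correlation clustering (Bansal, Blum, and Chawla 2004) partitions objects using both positive and negative pairwise judgments. Its maximization versions belong to a large family of problems in which a quadratic form is maximized over a convex body. Approximation guarantees for this family usually come from a semidefinite program (SDP) and a rounding scheme designed for the body at hand.

Thiel, Haghir Chehreghani, and Dubhashi (2019) proposed to drop the SDP and run block-coordinate Frank-Wolfe (FW) on a tight non-convex relaxation. They observed better clusterings at a fraction of the cost, and proved convergence to stationarity. This leaves open when such an approach can also replace the SDP's guarantee of quality, and whether it can do so while staying cheap.

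Here we give an answer in terms of one number, the 2-smoothness constant $S$ of the feasible body.

- **The optimal ratio is $S$.** Every local maximum is an $S$-approximation (Theorem 1), and a local search reaches $(1+\varepsilon)S$ in polynomial time (Theorem 3). For fixed $S$ and $\varepsilon$, no oracle algorithm with subexponentially many calls reaches $(1-\varepsilon)S$ on all $S$-smooth norms (Theorem 4).
- **A few convex problems suffice.** For fixed $\varepsilon$ and polynomial aspect ratio, the ratio $(1+\varepsilon)S$ takes $O(\log^3 n)$ convex minimizations and Hessian evaluations (Theorem 5 and Corollary 1). The same algorithm reduces polynomially conditioned SDPs with packing constraints to polylogarithmically many regressions (Theorem 6).
- **Both results apply to clustering.** Smoothing the $k$-label relaxation puts every local maximum within $O(k\log(nk))$ of the best gain over a random labeling (Theorem 2). A block-coordinate implementation matches the $O(\log n)$ ratio of Charikar and Wirth (2004) in nearly linear time (Theorem 7).

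The first result should be compared with the framework of Bhattiprolu, Lee, and Naor (2021). It needs an auxiliary separation oracle that is built separately for each family of norms. For smooth norms we need only the norm itself.

## Background on Correlation Clustering

Let $G=(V,E)$ have $n$ vertices and $m\ge1$ edges with nonzero real weights $w_{ij}$. Let $W$ be its symmetric weight matrix, with zero diagonal, and let $w(E)$ be the sum of the weights. The relaxation of Thiel et al. with $k\ge 2$ labels is

$$\max\ f(v)=\sum_{(i,j)\in E}w_{ij}\,v_i\cdot v_j,\qquad v_i\in\operatorname{conv}\{e_1,\dots,e_k\}.\tag{1}$$

Since $f$ is linear in each block, one sweep of block FW steps turns any feasible point into a clustering of at least the same value.

The *gain* over a uniformly random labeling is $f(v)-w(E)/k$. In the variables $u_i=v_i-\mathbf 1/k$ it is the quadratic form $g(u)=\sum_{(i,j)\in E} w_{ij}\,u_i\cdot u_j$. The *correlation* of a clustering, its agreements minus its disagreements, is $2f-w(E)$.

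Local maxima of (1) can be far from optimal. Take $k=2$ and two groups of $t\ge 2$ vertices. Give weight $-1$ to a perfect matching between the groups and weight $+1$ to all other pairs. Each vertex has weight $t-1$ to its own group and $t-2$ to the other, so the two groups form a strict local maximum. Its gain is $t/2$, while a single cluster has $n-3$ times that gain.

### Quadratic maximization over a norm

Write $|\cdot|$ for the Euclidean or Frobenius norm. Given any symmetric matrix $W$ and a norm $\|\cdot\|$ on $\mathbb R^n$, we consider

$$\mathrm{OPT}=\max_{x\ne0}\rho(x),\qquad \rho(x)=\frac{x^\top Wx}{\|x\|^2}.\tag{2}$$

We assume throughout that $\mathrm{OPT}>0$, so that it equals the maximum of $x^\top Wx$ over the unit ball. Otherwise the origin is a maximizer over the ball.

The norm is *$S$-smooth* if

$$\|x+v\|^2+\|x-v\|^2\le2\|x\|^2+2S\|v\|^2\qquad\text{for all }x,v.\tag{3}$$

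In that case $\|\cdot\|^2$ has a Lipschitz gradient. For $q\ge2$, the $\ell_q$ and Schatten-$q$ norms are $(q-1)$-smooth (Ball, Carlen, and Lieb 1994). Inequality (3) passes to subspaces with the same $S$. It also passes to quotients, by applying it to minimal lifts of $x$ and $v$.

We assume that $S$ is known, along with an aspect ratio $R\ge2$ such that $|x|/R\le\|x\|\le|x|$. A *convex solve* takes $Q\succ0$, $b$ and $\lambda\ge0$ and returns

$$\operatorname*{argmin}_y\ \tfrac12\langle y,Qy\rangle-\langle b,y\rangle+\tfrac\lambda2\|y\|^2.\tag{4}$$

Running times count real arithmetic operations, elementary functions and Gaussian samples.

We will use one Hessian bound twice. Let $q>2$, let $z=(z_1,\dots,z_s)\neq0$ be a list of vectors, and put $\gamma(z)=(\sum_j|z_j|^q)^{1/q}$. Write $\nabla^2\psi[d]$ for the second derivative of $\psi$ in direction $d$. Since $t\mapsto t^{2/q}$ is concave, the chain rule gives

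$$\nabla^2(\tfrac12\gamma^2)[d]\le\sum_j\omega_j\Big(|d_j|^2+(q-2)\big\langle d_j,\tfrac{z_j}{|z_j|}\big\rangle^2\Big),\qquad \omega_j=\Big(\frac{|z_j|}{\gamma(z)}\Big)^{q-2},\tag{5}$$

where terms with $z_j=0$ vanish. By Hölder's inequality, $\sum_j\omega_j\le s^{2/q}$. For scalars $z_j$, the same computation applies with $(z_j)_+$ in place of $|z_j|$ wherever $\gamma>0$, and gives the bound $(q-1)\sum_j\omega_jd_j^2$.

## Local Search over Smooth Norms

### Quality of local maxima

Let $x$ be a local maximum of $\rho$, with value $\mu$. For any $v$ and small $t$,

$$(x\pm tv)^\top W(x\pm tv)\le\mu\|x\pm tv\|^2.$$

Add the two inequalities and subtract $2x^\top Wx=2\mu\|x\|^2$:

$$2t^2\,v^\top Wv\le\mu\big(\|x+tv\|^2+\|x-tv\|^2-2\|x\|^2\big).$$

The bracket is nonnegative by convexity, so $\mathrm{OPT}>0$ forces $\mu>0$. Then (3) gives $v^\top Wv\le S\mu\|v\|^2$. We have proved:

**Theorem 1.** *If the norm is $S$-smooth and $\mathrm{OPT}>0$, every local maximum $x$ of (2) satisfies $\rho(x)\ge\mathrm{OPT}/S$.*

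### Smoothing the clustering relaxation

Theorem 1 suggests rounding off the corners of the feasible set in (1). With $q=2\ln(nk)$, consider

$$\max\ f(v)\quad\text{subject to}\quad \sum_av_{ia}=1\ \text{ for all }i,\qquad\sum_{i,a}(1-kv_{ia})_+^q\le1.\tag{6}$$

The last constraint implies $v_{ia}\ge0$. So every feasible point is feasible for (1) and can be rounded without loss.

**Theorem 2.** *The gain of every local maximum of (6) is at least $1/(2e(k-1)\ln(nk))$ times the largest gain of a clustering with at most $k$ clusters.*

For $k=2$ this should be contrasted with the factor $n-3$ found above for (1).

*Proof.* Work in the space of $u$ with $\sum_au_{ia}=0$ for all $i$. The constraint reads $\gamma(u)\le1$, where $\gamma(u)=k(\sum_{i,a}(-u_{ia})_+^q)^{1/q}$. A local maximum in the interior would force $W\preceq0$, which is impossible for a nonzero matrix of trace zero.

So a local maximum $u$ has $\gamma(u)=1$. Its gain $\mu=g(u)$ is nonnegative, since $u$ can be shrunk. By homogeneity, $\mu\gamma^2-g$ has a local minimum at $u$. The second-order condition and (5) give, for every direction $d$ in our space,

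$$g(d)\le\mu k^2(q-1)\sum_{i,a}\omega_{ia}d_{ia}^2,\qquad\sum_{i,a}\omega_{ia}\le(nk)^{2/q}=e.$$

Let $d$ be an optimal clustering, written in the variables $u$, with its labels permuted uniformly at random. Then $g(d)$ is the optimal gain and $\mathbb E\,d_{ia}^2=(k-1)/k^2$. Taking expectations proves the claim. □

### A polynomial time local search

Exact local maxima may be hard to compute. We use instead that, as long as the target value is below $\mathrm{OPT}/S$, one direction has positive curvature at *every* point.

**Theorem 3.** *Let an $S$-smooth norm be given by an evaluation oracle, and let $\mathrm{OPT}>0$ and $0<\varepsilon<1$. A randomized algorithm running in time $\operatorname{poly}(n,\log R,1/\varepsilon)$ returns, with probability at least $0.99$, a point with $\rho(x)\ge\mathrm{OPT}/((1+\varepsilon)S)$.*

*Proof.* We obtain the factor $(1+\varepsilon)^4$, which suffices after rescaling $\varepsilon$.

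*Normalization.* Given the oracle and $R$, a linear change of variables achieving $R\le 2(n+1)\sqrt n$ can be found in polynomial time (Grötschel, Lovász, and Schrijver 1988, Chapter 4). Scale $W$ so that its largest eigenvalue is $1$. Then $1\le\mathrm{OPT}\le R^2$, and a top eigenvector has $\rho\ge1$. We may therefore assume $S\le R^2$.

Let $\Lambda=R^2/\varepsilon^2$, and form $W'\succeq W$ by raising all eigenvalues below $-\Lambda$ to $-\Lambda$. Suppose $x^\top W'x>0$, and let $z$ be the component of $x$ in the affected eigenspaces. Then $\Lambda|z|^2\le|x|^2$, so $\|z\|\le\varepsilon\|x\|$. Also $(x-z)^\top W(x-z)\ge x^\top W'x$. At the price of a factor $(1+\varepsilon)^2$, we may thus assume $W\succeq-\Lambda I$.

*Curvature.* Try every power $\mu$ of $1+\varepsilon$ in $[1/(4S),R^2]$ and keep the best output. One of these values satisfies

$$(1+\varepsilon)S\mu\le\mathrm{OPT}<(1+\varepsilon)^2S\mu.$$

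For this $\mu$ it suffices to find a point where $h(x)=x^\top Wx-\mu\|x\|^2$ is positive.

Put $\Delta_vh(x)=h(x+v)+h(x-v)-2h(x)$, $L=2\Lambda+2\mu S$ and $\eta=\varepsilon/R^2$. Let $u^*$ maximize (2), with $|u^*|=1$. By (3), for all $x$, $v$ and $t$,

$$|\Delta_vh(x)|\le L|v|^2,\qquad \Delta_{tu^*}h(x)\ge2t^2\|u^*\|^2(\mathrm{OPT}-S\mu)\ge\eta t^2.$$

Let $\bar h(x)=\mathbb E\,h(x+\xi)$ for a standard Gaussian $\xi$. Then $|\bar h-h|=\frac12|\mathbb E\,\Delta_\xi h|\le Ln/2$, and $\nabla^2\bar h[u^*]\ge\eta$ everywhere.

Standard Gaussian densities centered at $x$ and $x'$ are within $|x-x'|$ in $L^1$. Together with the bound on $\Delta_v h$, this shows that $\nabla^2\bar h$ is $L$-Lipschitz. Hence for $|u|=1$ and $t>0$,

$$\big|t^{-2}\Delta_{tu}\bar h(x)-\nabla^2\bar h(x)[u]\big|\le Lt.\tag{7}$$

*The search.* Start from $x=0$. In each step, estimate $\nabla^2\bar h(x)$ within $\eta/4$ in operator norm, and let $u$ be a top unit eigenvector of the estimate. Then $\nabla^2\bar h(x)[u]\ge\eta/2$. For $t=\eta/(4L)$, inequality (7) gives $\Delta_{tu}\bar h(x)\ge\eta t^2/4$.

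Estimate $\bar h(x\pm tu)$ within $\eta t^2/32$ and move to the point with the larger estimate. This increases $\bar h$ by at least $\eta t^2/16$. After $\lfloor16Ln/(\eta t^2)\rfloor+1$ steps we have $\bar h(x)>Ln/2$, and so $h(x)>0$.

All iterates have polynomially bounded length, and $|h(y)|\le L|y|^2/2$. By Chebyshev's inequality, polynomially many samples give all the required values of $\bar h$ to any inverse polynomial accuracy, with probability $0.99$. The Hessian estimates follow from (7) with a smaller step, by polarization. □

### Tightness of the ratio

**Theorem 4.** *Let $0<\varepsilon<1$, $(1-\varepsilon)S\ge1$ and $W=I$. Consider a randomized algorithm that makes at most $t$ oracle calls. Each call is a convex solve, or asks for the norm and its derivatives at a nonzero point. There is an $S$-smooth norm on $\mathbb R^n$, with $|x|/\sqrt S\le\|x\|\le|x|$, on which the algorithm finds $x$ with $\rho(x)\ge\mathrm{OPT}/((1-\varepsilon)S)$ with probability at most*

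$$2(t+1)\exp\big(-\varepsilon^2n/(32S^2)\big).$$

The construction is a smooth version of the hidden spike used in lower bounds for the radius of a convex body (Brieden et al. 2001).

*Proof.* Let $\delta=\varepsilon/(4S)$ and $c=1-(1+\delta)/S\in(0,1)$. For a Euclidean unit vector $\theta$, put

$$\phi(x)=|\langle\theta,x\rangle|-\delta|x|,\qquad F(x)=\tfrac12|x|^2-\tfrac c2\,\phi(x)_+^2 .$$

The function $F$ has a Lipschitz gradient. Its Hessian is $I$ where $\phi<0$. Where $\phi>0$ we have $|\nabla\phi|\le1$ and $\phi\le|x|$, and the Hessian is

$$I-c\,\nabla\phi\nabla\phi^\top+c\delta\,\frac{\phi}{|x|}\Big(I-\frac{xx^\top}{|x|^2}\Big).$$

So $(1-c)I\preceq\nabla^2F\preceq(1+\delta)I$ almost everywhere. Thus $F$ is convex, even and 2-homogeneous, and $\|x\|_\theta=\sqrt{2F(x)}$ is a norm with

$$(1-c)|x|^2\le\|x\|_\theta^2\le|x|^2.$$

It satisfies (3) with constant $(1+\delta)/(1-c)=S$. Since $\|\theta\|_\theta^2\le1-c+2\delta$, its optimum is at least $S/(1+\delta+2\delta S)>(1-\varepsilon)S$.

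Now run the algorithm on the Euclidean norm, and draw $\theta$ uniformly and independently. Each call involves one point, either the query or the returned minimizer. The output is one more point. A fixed nonzero point has $\phi\ge0$ with probability at most $2e^{-\delta^2n/2}$.

Suppose that $\phi<0$ at all the nonzero points involved. Then the two norms agree near each of them, so all answers are also correct for $\|\cdot\|_\theta$. For convex solves this holds because local minimizers are global, and because the minimizer is $0$ for either norm exactly when $b=0$. The output then has $\rho=1$, which is too small. A union bound and averaging over $\theta$ finish the proof. □

## Reduction to Convex Minimization

The search in Theorem 3 takes many short steps. We now reach the same ratio with polylogarithmically many convex solves. To cover SDPs as well, we allow $r$ columns.

Let $N$ be a norm on $\mathbb R^{n\times r}$ such that $\psi=\frac12N^2$ has a Lipschitz gradient. Put $\rho(Y)=\langle Y,WY\rangle/N(Y)^2$, and read (4) with $N$ as the norm. A *curvature bound* is a convex set $\mathcal C$ of positive semidefinite $n\times n$ matrices, together with a measurable map $Y\mapsto H(Y)\in\mathcal C$, such that for almost every $Y$,

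$$\frac1r\sum_{a=1}^r\nabla^2\psi(Y)[ve_a^\top]\le v^\top H(Y)v\qquad\text{for all }v\in\mathbb R^n.\tag{8}$$

The algorithm maintains a certificate $M\succeq W$ with $M\in\tau\mathcal C$ and tries to lower $\tau$. It samples a direction in which $M$ is nearly tight and solves a convex problem in that direction. Either the solution is good, or its Hessian tells us how to improve the certificate.

Let $1/\varepsilon\ge15$ be an odd integer, $\kappa\ge2$ and $0<\zeta<1/2$. Set

$$P=\lfloor\varepsilon^{-3}\ln\kappa\rfloor+1,\qquad J=3/\varepsilon,\qquad\beta=\varepsilon^2(1-4\varepsilon).$$

Let $T$ be the least odd integer with $T\ge\varepsilon^{-2}\ln(nP/\zeta)$, and let $p=T/\varepsilon$, which is odd.

**Algorithm 1** Certificate descent

```
Start from M = M₀ and τ = τ₀
for phase = 1, ..., P do
    ν := (1 − 6ε)τ;   λ := εν;   D := 0
    for round = 1, ..., T do
        Q := 2M + D − W
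        for j = 1, ..., J do
            Draw Ξ with r independent columns of law Normal(0, M)
            B := (M Q⁻¹)^((p−1)/2) Ξ
            Y_j := argmin ½⟨Y,QY⟩ − ⟨B,Y⟩ + λψ(Y)
            if ρ(Y_j) ≥ (1 − ε)ν then return (Y_j, M, τ)
        D := D + (1 + ε)λ H(Y₁)/p
    M := (1 − β)M + D;   τ := (1 − β)τ + (1 + ε)ελ
report failure
```

Applying $Q^{-1}$ is a convex solve with $\lambda=0$. A run that meets a matrix $Q\not\succ0$ counts as a failure.

**Theorem 5.** *Let $(\mathcal C,H)$ be a curvature bound. Suppose that $M_0\in\tau_0\mathcal C$ is positive definite with $M_0\succeq W$, and that no $M\in\tau\mathcal C$ with $0<\tau<\tau_0/\kappa$ satisfies $M\succeq W$. With probability at least $1-\zeta$, Algorithm 1 returns $(Y,M,\tau)$ with*

$$W\preceq M\in\tau\mathcal C,\qquad\rho(Y)\ge(1-7\varepsilon)\tau.$$

*It uses $O(\varepsilon^{-9}\log\kappa\,\log^2(nP/\zeta))$ convex solves and evaluations of $N$ and $H$.*

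For an $S$-smooth norm, take $r=1$ and $\mathcal C=\{H\succeq0: v^\top Hv\le S\|v\|^2\text{ for all }v\}$. Let $H(y)$ be the Hessian of $\psi$ where it exists, which is almost everywhere, and $0$ elsewhere. Then $W\preceq M\in\tau\mathcal C$ implies $\mathrm{OPT}\le S\tau$. Since $\mathrm{OPT}\ge\lambda_{\max}(W)$, we may use

$$M_0=\lambda_{\max}(W)I,\qquad \tau_0=R^2\lambda_{\max}(W)/S,\qquad \kappa=R^2.$$

After rescaling $\varepsilon$ we obtain:

**Corollary 1.** *For every $S$-smooth norm and every $W$ with $\mathrm{OPT}>0$, the ratio $(1+\varepsilon)S$ is attained with probability at least $0.99$ using $O(\varepsilon^{-9}\log^3(nR/\varepsilon))$ convex solves, norm evaluations and Hessian evaluations.*

These are the oracle calls allowed in Theorem 4. So for fixed $S$ and polynomial $R$, the number of calls jumps from polylogarithmic to exponential as the ratio crosses $S$.

### Progress in one round

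The main difficulty is that $H(Y)$ is computed from a single sample $B$. It could improve the certificate only in the sampled direction. Stein's identity rules this out.

Fix $M\succ0$ with $M\succeq W$, and fix $D\succeq0$. Then $Q\succeq M$, so

$$K=M^{1/2}Q^{-1}M^{1/2}\preceq I.$$

Let $B$ and $Y$ be one sample of the inner loop, and put

$$K_+=M^{1/2}\big(Q+\lambda H(Y)/p\big)^{-1}M^{1/2},\qquad\pi=\Pr[\rho(Y)\ge\nu].$$

**Lemma 1.** $\displaystyle \mathbb E\operatorname{tr}K_+^p\le\frac{1+\varepsilon\sqrt{3\pi}}{1+\varepsilon}\,\operatorname{tr}K^{p-1}.$

*Proof.* Write $H=H(Y)$ and $B=M^{1/2}Z$. The columns of $Z$ are independent centered Gaussians with covariance $K^{p-1}$. Those of $B$ have covariance $\Sigma=M^{1/2}K^{p-1}M^{1/2}\succ0$.

*Step 1: removing the power.* Let $A=Q^{-1/2}MQ^{-1/2}$ and $L=\lambda Q^{-1/2}HQ^{-1/2}$. The inequality of Lieb and Thirring (1976) states that $\operatorname{tr}(AX)^p\le\operatorname{tr}(A^pX^p)$ for positive semidefinite $A,X$ and integers $p\ge1$. Bernoulli's inequality gives $(I+L/p)^{-p}\preceq(I+L)^{-1}$. Since $Q^{-1/2}\Sigma Q^{-1/2}=A^p$,

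$$\operatorname{tr}K_+^p=\operatorname{tr}\big(A(I+L/p)^{-1}\big)^p\le\operatorname{tr}\big(A^p(I+L)^{-1}\big)=\operatorname{tr}\big(\Sigma(Q+\lambda H)^{-1}\big).\tag{9}$$

*Step 2: Stein's identity.* The map $B\mapsto Y$ is the inverse of $Y\mapsto QY+\lambda\nabla\psi(Y)$, and both maps are Lipschitz. Hence $Y$ has a density. Almost surely, (8) holds at $Y$, and the Jacobian $\mathcal J$ of $B\mapsto Y$ is the inverse Hessian of the convex objective.

Let $\mathcal J_{aa}$ be the diagonal block of $\mathcal J$ belonging to column $a$. The variational formula for the inverse of a positive definite matrix gives, for all $x,v\in\mathbb R^n$,

$$x^\top\mathcal J_{aa}x\ge2x^\top v-v^\top Qv-\lambda\nabla^2\psi(Y)[ve_a^\top].$$

Average over $a$, apply (8), and maximize over $v$. This yields $\frac1r\sum_a\mathcal J_{aa}\succeq(Q+\lambda H)^{-1}$. Gaussian integration by parts for Lipschitz maps (Stein 1981) and (9) now give

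$$\mathbb E\langle B,Y\rangle=\mathbb E\sum_a\operatorname{tr}(\Sigma\mathcal J_{aa})\ge r\,\mathbb E\operatorname{tr}K_+^p.\tag{10}$$

*Step 3: bounding $\langle B,Y\rangle$.* The optimality condition and the homogeneity of $\psi$ give

$$\langle B,Y\rangle=\langle Y,QY\rangle+\lambda N(Y)^2\ge\langle Y,MY\rangle.$$

If $\rho(Y)<\nu$, then $\lambda N(Y)^2\ge\varepsilon\langle Y,WY\rangle$, and this improves to

$$\langle B,Y\rangle\ge2\langle Y,MY\rangle-(1-\varepsilon)\langle Y,WY\rangle\ge(1+\varepsilon)\langle Y,MY\rangle.$$

By Cauchy-Schwarz, $\langle B,Y\rangle^2\le|Z|^2\langle Y,MY\rangle$. So in both cases

$$\langle B,Y\rangle\le|Z|^2\,\frac{1+\varepsilon\mathbf 1[\rho(Y)\ge\nu]}{1+\varepsilon}.$$

We have $\mathbb E|Z|^2=r\operatorname{tr}K^{p-1}$ and $\mathbb E|Z|^4\le3(\mathbb E|Z|^2)^2$. Take expectations, apply Cauchy-Schwarz to the indicator, and combine with (10). □

### Convergence

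We prove Theorem 5 in a form that tolerates errors. Let $Y$ be the exact minimizer for the exact $B$. Call a computed pair $(\tilde Y,\tilde H)$ *admissible* if

$$\tilde H\in\mathcal C,\qquad(1+\varepsilon)\tilde H\succeq H(Y),\qquad\rho(\tilde Y)\ge\rho(Y)-\varepsilon\nu.\tag{11}$$

We allow the algorithm to use such pairs in place of $(Y,H(Y))$, which is itself admissible. Suppose that, whenever $M\succeq W$, each pair is inadmissible with conditional probability at most $\zeta/(PTJ)$. Then the proof below and a union bound give success probability at least $1-2\zeta$.

*Proof of Theorem 5.* Consider a phase that starts with $M\succeq W$. Let $K_t$ be the matrix $K$ after $t$ rounds. Let $\mathcal A_t$ be the event that in these rounds all pairs were admissible and the algorithm did not return. Put

$$\varphi_t=\mathbb E[\mathbf 1_{\mathcal A_t}\operatorname{tr}K_t^p],\qquad\vartheta=\frac{1+\varepsilon^2}{1+\varepsilon}.$$

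We claim that, conditionally on any history in $\mathcal A_t$,

$$\mathbb E[\mathbf 1_{\mathcal A_{t+1}}\operatorname{tr}K_{t+1}^p]\le\vartheta\operatorname{tr}K_t^{p-1}.\tag{12}$$

On $\mathcal A_{t+1}$, admissibility gives $K_{t+1}\preceq K_+\preceq K_t\preceq I$. If $\pi\le\varepsilon^2/3$, then (12) follows from Lemma 1.

If $\pi>\varepsilon^2/3$, note that $\mathcal A_{t+1}$ requires all $J$ independent exact minimizers to have $\rho<\nu$. This has probability at most $(1-\varepsilon^2/3)^J\le e^{-\varepsilon}\le\vartheta$. Since $\operatorname{tr}K_{t+1}^p\le\operatorname{tr}K_t^{p-1}$ on that event, (12) holds again.

By (12) and Hölder's inequality, $\varphi_{t+1}\le\vartheta\,n^{1/p}\varphi_t^{1-1/p}$. We also have $\varphi_0\le n$, $\ \ln\vartheta\le-\varepsilon(1-\frac32\varepsilon)$, and $(1-1/p)^j\ge1-\varepsilon$ for $j<T$. Therefore

$$\ln\frac{\varphi_T}{n}\le\ln\vartheta\sum_{j=0}^{T-1}(1-1/p)^j\le-T\varepsilon\big(1-\tfrac52\varepsilon\big).$$

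Since $(1+\beta)^p\le e^{T\varepsilon(1-4\varepsilon)}$, Markov's inequality gives

$$\Pr\Big[\mathcal A_T\text{ and }\lambda_{\max}(K_T)>\tfrac1{1+\beta}\Big]\le ne^{-3T\varepsilon^2/2}\le\zeta/P.$$

Outside this event, a phase completed with admissible pairs ends with $2M+D-W\succeq(1+\beta)M$. In other words, the new matrix $(1-\beta)M+D$ still dominates $W$. It is positive definite, and by convexity it lies in $\tau'\mathcal C$, where

$$\tau'=(1-\beta)\tau+(1+\varepsilon)\lambda T/p=\tau\,(1-\varepsilon^3-6\varepsilon^4).$$

After $P$ such phases we would have $\tau<\tau_0/\kappa$, contrary to the hypothesis. So the algorithm returns during a phase that started with $M\succeq W$, and its output satisfies $\rho\ge(1-\varepsilon)\nu\ge(1-7\varepsilon)\tau$. It makes at most $PTJp$ solves. □

### Semidefinite programs with packing constraints

Let $A_1,\dots,A_s$ be matrices with $n$ columns. Put $C_j=A_j^\top A_j$, and assume $U=\sum_jC_j\succ0$. The standard relaxation of maximizing $x^\top Wx$ subject to $|A_jx|\le1$ is

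$$\mathrm{SDP}=\max\{\langle W,X\rangle:\ X\succeq0,\ \langle C_j,X\rangle\le1\text{ for all }j\}.\tag{13}$$

This class includes maximum variance unfolding with inequality constraints (Sun et al. 2006) and the dual of E-optimal design. If $d\ge0$ and $\sum_jd_jC_j\succeq W$, then $\mathrm{SDP}\le\sum_jd_j$.

We call (4) a *regression* when the norm is $N(Y)=(\sum_j|A_jY|^q)^{1/q}$. Relative errors are measured in the norm $|U^{1/2}Y|$.

**Theorem 6.** *Suppose $-U\preceq W\preceq U$ and $\mathrm{SDP}\ge1/\kappa_0$ for a known $\kappa_0\ge2$. Let $0<\delta<1$ and $\mathcal N=ns\kappa_0/\delta$. With $\operatorname{poly}(\delta^{-1}\log\mathcal N)$ regressions, each solved to relative error $\mathcal N^{-O(1)}$, we can compute either of the following with probability at least $0.99$:*

*(a) using $r=1$, a vector $x$ with $|A_jx|\le1$ for all $j$ and $x^\top Wx\ge(1-\delta)\,\mathrm{SDP}/(2e(1+\ln s))$;*

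*(b) using $r=O(\delta^{-2}\log 2s)$, a feasible point $X=YY^\top$ of (13) with $\langle W,X\rangle\ge(1-\delta)\,\mathrm{SDP}$.*

*In both cases we also obtain a dual solution $d$ certifying the ratio.*

The error is relative to the optimum itself, and the number of regressions depends only polylogarithmically on $\kappa_0$.

*Proof.* Let $q\ge3$ and apply (5) with $z_j=A_jY$. For any matrix $\hat z$ with $|\hat z|=1$,

$$\sum_a\langle A_jve_a^\top,\hat z\rangle^2=|\hat z^\top A_jv|^2\le|A_jv|^2.$$

So, with $\Gamma=s^{2/q}\big(1+\frac{q-2}r\big)$, a curvature bound is given by

$$H(Y)=\Big(1+\frac{q-2}r\Big)\sum_j\omega_jC_j,\qquad\mathcal C=\Big\{\sum_jd_jC_j:\ d\ge0,\ \sum_jd_j\le\Gamma\Big\}.$$

The hypotheses of Theorem 5 hold with $M_0=U$, $\tau_0=s/\Gamma$ and $\kappa=s\kappa_0$. Take $\zeta=1/200$, and let $1/\varepsilon$ be the least odd integer that is at least $15/\delta$. We store $M$ through its coefficients $d_j$. A column of $\Xi$ is then $\sum_j\sqrt{d_j}A_j^\top\xi_j$ for independent standard Gaussians $\xi_j$.

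Scale the output so that $N(Y)=1$. It is then feasible and has value at least $(1-7\varepsilon)\tau$, while $M$ certifies $\mathrm{SDP}\le\Gamma\tau$.

- For (a), take $q=3+2\ln s$ and $r=1$, so that $\Gamma\le2e(1+\ln s)$.
- For (b), take $q=3+2\varepsilon^{-1}\ln s$ and $r=\lceil q/\varepsilon\rceil$, so that $\Gamma\le e^\varepsilon(1+\varepsilon)$.

It remains to allow relative error $\eta$ in each solve. Given the computed $\tilde Y$, use

$$\tilde H=\frac{H(\tilde Y)+\varepsilon\Gamma U/s}{1+\varepsilon}\in\mathcal C.$$

This pair is admissible provided each $\omega_j$ is correct within $\varepsilon/s$ and $\rho$ is correct within $\varepsilon\nu$.

For the analysis choose coordinates with $U=I$, and call a quantity *moderate* if it lies between $\mathcal N^{-O(1)}$ and $\mathcal N^{O(1)}$. While $M\succeq W$ we have $1/\kappa_0\le\Gamma\tau\le s$, so $\nu$ and $\lambda$ are moderate. The term added in $\tilde H$ ensures $M\succeq(\varepsilon^2\lambda\Gamma/s)I$ after each phase. Also $M,D\preceq sI$. Hence all eigenvalues of $M$ and $Q$ are moderate.

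Write $Z_0=M^{-1/2}\Xi$ and $\ell=(p-1)/2$, so that $Z=K^\ell Z_0$. Each computed multiplication by $K$ has relative error at most $\eta'=\eta\mathcal N^{O(1)}$. By induction, the error in $Z$ is at most

$$\big((1+\eta')^\ell-1\big)\,\lambda_{\max}(K)^\ell\,|Z_0|.$$

The matrix $Z_0$ is standard Gaussian. Except with probability $\zeta/(PTJ)$, its component along a top eigenvector of $K$ has size at least $\mathcal N^{-O(1)}|Z_0|$. In that case $|Z|\ge\mathcal N^{-O(1)}\lambda_{\max}(K)^\ell|Z_0|$, so $B$ has relative error $\eta\mathcal N^{O(1)}$.

The map $B\mapsto Y$ fixes $0$ and is bi-Lipschitz with moderate constants. So $\tilde Y$ also has relative error $\eta\mathcal N^{O(1)}$. Finally, $\omega_j$ and $\rho$ are scale invariant. They are $\mathcal N^{O(1)}$-Lipschitz on the unit sphere, because $q\ge3$ and $s^{-1/2}|Y|\le N(Y)\le|Y|$. Thus $\eta=\mathcal N^{-c}$ gives (11) for a large enough constant $c$. □

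### Block coordinate implementation for clustering

For clustering, the regressions can be solved by updating one random vertex at a time. The reason is the multilinearity used by Thiel et al.: a single-vertex update sees none of the curvature of $W$, however negative its eigenvalues are.

**Theorem 7.** *Consider a graph with arbitrary real weights and no isolated vertices. A randomized algorithm using $m\log^{O(1)}n$ operations returns, with probability at least $0.9$, a clustering whose correlation is within a factor $O(\log n)$ of the maximum over clusterings with any number of clusters.*

*Proof.* Divide $W$ by $n\max|w_{ij}|$ and take $A_j=e_j^\top$. Then $-I\preceq W\preceq I$, and the heaviest edge shows that $\mathrm{SDP}\ge2/n$. Apply Theorem 6(a) with $\delta=1/2$ and $\kappa_0=n$.

*Quality.* We obtain $x\in[-1,1]^n$ with $x^\top Wx\ge\mathrm{SDP}/\alpha$, where $\alpha=4e(1+\ln n)$. One sweep of block FW steps rounds $x$ to two clusters with correlation $c_2\ge\mathrm{SDP}/(2\alpha)$. The all-singletons clustering has correlation $c_1=-w(E)$.

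The same-cluster indicator matrix of any clustering is feasible for (13) and has value $2f$. So every correlation is at most $\mathrm{SDP}-w(E)\le2\alpha c_2+c_1$. As in Charikar and Wirth (2004), the better of our two clusterings is within a factor $2\alpha+1$ of the optimum.

*Running time.* Consider a regression with objective $F$, scaled so that $|b|=1$. We have $F(y)=\inf_{\sigma>0}F_\sigma(y)$, where

$$F_\sigma(y)=\tfrac12y^\top Qy-b^\top y+\Pi(y)+\lambda\big(\tfrac12-\tfrac1q\big)\sigma^2,\qquad\Pi(y)=\tfrac\lambda q\,\sigma^{2-q}\sum_i|y_i|^q.$$

For $y\neq 0$ the infimum is attained at $\sigma=N(y)$.

Fix $\sigma$, and let $y^*$ minimize $F_\sigma$. The matrices $M$ and $D$ are diagonal and $W$ has zero diagonal. Hence

$$\operatorname{diag}(Q)=2M+D\preceq2(M+D)\preceq2Q.$$

Put $d=y^*-y$. Minimizing over coordinate $i$ is at least as good as adding $d_i/2$ to it. By convexity and separability of $\Pi$, the changes in $F_\sigma$ caused by these $n$ alternative moves sum to at most

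$$\tfrac12\Big[(Qy-b)^\top d+\tfrac14d^\top\operatorname{diag}(Q)d+\Pi(y^*)-\Pi(y)\Big]\le\tfrac12\big[F_\sigma(y^*)-F_\sigma(y)\big].$$

So updating a uniformly random vertex shrinks the expected gap by the factor $1-1/(2n)$. From $y=0$ the gap is at most $\frac12b^\top Q^{-1}b\le n^{O(1)}$. By Markov's inequality, $O(n\log n)$ updates give any prescribed inverse polynomial accuracy and failure probability.

An update computes $c=b_i+\sum_jw_{ij}y_j$ and bisects on the derivative between $0$ and $c/Q_{ii}$. Taking the endpoint nearer to $0$ costs at most $|c|$ times the length of the final interval. The iterates stay polynomially bounded, because $F_\sigma$ increases only by these errors. So $O(\log n)$ bisection steps suffice, and minimizing $F_\sigma$ takes $m\log^{O(1)}n$ expected operations. This also covers the linear solves, where $\lambda=0$.

It remains to find $\sigma$. The function $|y_i|^q\sigma^{2-q}$ is the square of the perspective of $|y_i|^{q/2}$, so it is jointly convex. Hence $\chi(\sigma)=\min_yF_\sigma(y)$ is convex, and its minimizer is at most $n^{O(1)}$.

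Run $O(\log n)$ steps of ternary search on $\chi$. If the values are known within $\eta$, each step raises the infimum over the remaining interval by at most $2\eta$, by convexity. Take the final right endpoint, using $\chi(\sigma')\le\chi(\sigma)+\lambda(\sigma'^2-\sigma^2)/2$ for $\sigma'\ge\sigma$. This minimizes $F$ to any inverse polynomial accuracy. Strong convexity converts this into the relative error that Theorem 6 requires.

There are polylogarithmically many regressions. Stopping after 100 times the bound on the expected work leaves success probability at least $0.9$. □

## Related Work

Nemirovski, Roos, and Terlaky (1999) proved the logarithmic SDP guarantee for intersections of centered ellipsoids. Charikar and Wirth (2004) obtained the logarithmic ratio for the cube and applied it to maximum correlation. Theorems 6(a) and 7 match these ratios up to constants. Their contribution is the way the ratio is reached and what it costs.

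For the $\ell_q$ ball, convex relaxations achieve a ratio asymptotic to $q/e$, and improving on it is NP-hard (Kindler, Naor, and Schechtman 2010; Guruswami et al. 2016). On that particular body they beat our factor $q-1$. Theorem 4 concerns the worst case over all $S$-smooth norms.

The closest general work is by Bhattiprolu, Lee, and Naor (2021). They relate approximability to the type-2 constant and show that bounded type 2 alone does not suffice in the oracle model. They obtain constant factors whenever an auxiliary set has an approximate separation oracle. An $S$-smooth norm has type-2 constant at most $\sqrt S$. Theorems 3 and 4 thus identify a subclass on which black-box approximation is possible and determine its ratio. Smoothness must hold for the norm that the oracle evaluates.

Montanari (2016) and Mei et al. (2017) used second-order conditions to bound the local maxima of low-rank formulations over products of spheres. Erdogdu et al. (2018) gave block-coordinate algorithms for these formulations. Theorem 1 follows the same spirit. For indefinite matrices their error terms are additive, whereas ours are multiplicative and hold at rank one. Exact first-order points of multilinear quadratics over a box are CLS-complete to compute (Anagnostides, Panageas, and Yan 2026), and our algorithms do not seek them.

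Multiplicative weights methods for diagonally constrained SDPs include Arora, Hazan, and Kale (2005) and Lee and Padmanabhan (2019). The latter runs in nearly linear time with additive error $\varepsilon\sum|w_{ij}|$, and $\sum|w_{ij}|$ can be of order $n$ times the optimum. Width-independent positive SDP solvers (Allen-Zhu, Lee, and Orecchia 2016) treat covering constraints on $X$ with a positive semidefinite objective.

Several of our tools are borrowed. Traces of resolvent powers serve as potentials in spectral sparsification (Lee and Sun 2015). Identity (10) underlies Stein's (1981) unbiased risk estimate. The curvature steps in Theorem 3 are standard in second-order methods (Nesterov and Polyak 2006). The coordinate descent estimate follows Richtárik and Takáč (2014).

## Conclusion

For quadratic maximization over $S$-smooth norms, local search attains the ratio $S$, and no efficient oracle algorithm does better on the whole class. Up to a factor $1+\varepsilon$, the same ratio needs only polylogarithmically many convex solves. For correlation clustering, this gives the non-convex approach a worst-case guarantee at nearly linear cost. The guarantees apply to the smoothed formulations, and we claim none for unmodified FW on (1). We have not optimized the powers of $\log n$ and $1/\varepsilon$, and we have not tested the algorithms experimentally.
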